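\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=27mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Markov--Dubins Interpolating Curves by Cutting and Pasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
{\noindent\sf Consider a shortest planar curve of curvature at most $a$ that visits given points in a given order, consecutive points being distinct, and has given directions at its two ends. Kaya's structure theorem says that, from each point to the next, the curve is of type $CSC$ or $CCC$, or a part of such a word, where $C$ is a circular arc of radius $1/a$ and $S$ a straight segment, and that the middle arc of a $CCC$ piece is longer than $\pi/a$. For two points this is Dubins' theorem. We give a short, self-contained proof of the full statement, Dubins' theorem included. We replace a small piece of the curve by a circular arc and restore the lost displacement elsewhere, by bending a segment or inserting one. The proof uses no maximum principle and no second variation, and curves with four or more arcs need no separate treatment.}
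\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Markov--Dubins path, Interpolation, Bounded curvature, Shortest path, Elementary proof.}
\end{verse}

\begin{verse}
{\bf AMS subject classifications.} {\sf Primary 49Q10, 53A04\ \ Secondary 49K15}
\end{verse}

\section{Introduction}

Let $a>0$ and $N\ge1$. Let $p_0,\ldots,p_N$ be points of the plane, called {\em nodes}, with $p_{k-1}\ne p_k$ for $k=1,\ldots,N$, and let $v_0$ and $v_N$ be unit vectors. A {\em Markov--Dubins interpolating curve} is a solution $z$ of the problem
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min &\ t_N \\[2mm]
\mbox{s.t.} &\ z(t_k)=p_k\,,\ \ k=0,\ldots,N\,,\qquad \dot z(0)=v_0\,,\ \ \dot z(t_N)=v_N\,,\\[2mm]
&\ |\dot z(t)|=1\,,\ \ |\ddot z(t)|\le a\,,\ \mbox{ for a.e. } t\in[0,t_N]\,,
\end{array}\right.
\]
in which the times $0=t_0<t_1<\cdots<t_N$ are among the unknowns. The competing curves are ${\cal C}^1$ and piecewise ${\cal C}^2$. One may instead admit all ${\cal C}^1$ curves with Lipschitz velocity; everything below holds for either class.

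We write $C$ for a circular arc of radius $1/a$ and $S$ for a straight segment, always of positive length. The {\em type} of a curve made of such pieces is the word that lists its maximal pieces in order. In particular, two adjacent $C$'s turn in opposite directions.

\subsection{Earlier proofs for two nodes}

For $N=1$, Problem~(P) goes back to Markov~\cite{Markov}. Dubins~\cite{Dubins} proved that its solutions are of type $CSC$, $CCC$, or a part of one of these words. The theorem has since been approached in several ways. Reeds and Shepp~\cite{RS} revisited it in their study of a car that can reverse. Johnson~\cite{Johnson}, Sussmann and Tang~\cite{ST}, Boissonnat, C\'er\'ezo and Leblond~\cite{BCL} and Kaya~\cite{Kaya2017} applied the Pontryagin maximum principle. Moser~\cite{Moser} approached it through the structure theory of the $\infty$-elastica problem.

Two elementary proofs are closer to ours. Ayala, Kirszenblat and Rubinstein~\cite{AKR} first replace each short fragment of a curve by a $CSC$ curve, and then exclude the unwanted words one at a time. Eriksson-Bique, Kirkpatrick and Polishchuk~\cite{EKP} classify the solutions of a polygonal analogue and pass to the limit.

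A recurring obstacle is the word $CCCC$. It is remarked in~\cite[Section~5.2]{EKP} that every proof then known, including the one given there, has to exclude it specifically. In~\cite[Proposition~3.7]{AKR} and~\cite[Lemma~8]{Kaya2017} this is done by perturbing a chain of four tangent circles and computing the second derivative of the length.

\subsection{From two nodes to interpolation}

Goaoc, Kim and Lazard~\cite{GKL} studied shortest curves through a sequence of well-separated nodes. The structure theorem for arbitrary nodes is Theorem~1 of Kaya~\cite{Kaya2018}. It is derived there from a maximum principle for multistage problems, phase portraits of the switching function in the normal and abnormal cases, and the perturbation arguments of~\cite{Kaya2017}.

Each piece of an optimal curve is itself optimal for its own end positions and velocities. By this standard observation, the whole difficulty of the structure theorem lies in the case $N=1$. We therefore prove that case from first principles.

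\subsection{Contributions of this paper}

We give a new proof of~\cite[Theorem~1]{Kaya2018}, stated below as Theorem~\ref{main}. It rests on one identity (Lemma~\ref{shortcut}): replacing a piece of a curve by a single circular arc reduces the length by $\int w$ and the displacement by $\int w\,\dot z$, with the {\em same nonnegative} weight $w$. If the lost displacement can be restored at a cost below $\int w$, the curve was not shortest. There are two cases.
\begin{itemize}
\item If the curve contains a segment, we restore the displacement by bending the segment. This gives the type $CSC$ or a part of it (Lemma~\ref{withS}).
\item If it does not, we insert a segment at a place where the curve already points in the required direction. Such a place survives as long as the largest and smallest values of the tangent angle are left intact. Hence the curvature can switch only at two instants, which gives the type $CCC$ or a part of it (Lemma~\ref{withoutS}).
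\end{itemize}
One more insertion bounds the middle arc (Lemma~\ref{middle}). No earlier result on curves of bounded curvature is used. There are no multipliers, no preliminary reduction to finitely many arcs, no list of forbidden words and no arguments from diagrams.

Several ingredients have precedents. A long edge absorbs small translations in~\cite[Lemmas~2.5 and~2.8]{EKP}, which is a polygonal counterpart of our bending step. The deletion of a full circle is standard; see~\cite[Lemma~6]{Kaya2017}. Cutting off both junctions of a $CCC$ curve is the idea of~\cite[Lemma~7]{Kaya2017}, where the middle arc is a semicircle and the replacement is different. Saldanha and Z\"uhlke~\cite{SZ} recover Dubins' theorem when the end data can be joined by a curve whose tangent angle varies by less than $\pi$. We also recall the insertion of segments from their work, under the name of grafting, and we recall that Patsko, Pyatko and Fedotov~\cite{PPF} combine a rearrangement of arcs with the maximum principle to bound the number of switchings. What we have not found in the literature is the use of Lemma~\ref{shortcut} together with the two extremes of the tangent angle, which yields regularity and the bound of three arcs in a single step.

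Section~\ref{operations} describes the operations on curves. Section~\ref{structure} applies them and ends with the theorem. Section~\ref{conclusion} contains concluding comments.

\section{Heading Formulation and Three Operations}
\label{operations}

After a dilation we may take $a=1$, and we do so until Theorem~\ref{main}. Identify the plane with $\mathbb C$. A {\em path} is a unit-speed curve $z:[0,T]\to\mathbb C$ in the chosen class with $|\ddot z|\le1$ almost everywhere. Write $\dot z=e^{i\theta}$ with $\theta$ continuous and real-valued. The {\em heading} $\theta$ is Lipschitz, with $|\dot\theta|\le 1$ almost everywhere, and the {\em displacement} of the path is
\[
z(T)-z(0)=\int_0^T e^{i\theta(u)}\,du\,.
\]
Segments correspond to intervals on which $\theta$ is constant, and arcs $C$ to intervals on which $\theta$ is affine with slope $1$ or $-1$. A path is {\em shortest} if no path with the same displacement and the same two end velocities has smaller length.

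Each operation below exchanges one piece of a path for a smooth piece with the same end velocities, and translates the rest of the path to fit. The result is again a path in the chosen class, with unchanged end velocities, so only its length and displacement need to be tracked.

The first operation is {\em insertion}. At a point where the heading is $\psi$, we may insert a straight piece of any length $\rho\ge0$. This adds $\rho$ to the length and $\rho\,e^{i\psi}$ to the displacement.

The second is the {\em shortcut on} $[s,t]\subset[0,T]$. It replaces $z|_{[s,t]}$ by the arc of a unit circle along which the heading runs monotonically from $\theta(s)$ to $\theta(t)$. If $\theta(s)=\theta(t)$, the piece is simply deleted.

\begin{lemma}[Shortcut Identity] \label{shortcut}
Choose $\sigma\in\{-1,1\}$ with $\sigma\,(\theta(t)-\theta(s))\ge0$, and put $w:=1-\sigma\dot\theta\ge0$. The shortcut on $[s,t]$ subtracts
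\begin{equation} \label{rd}
r:=\int_s^t w\,du\qquad\mbox{and}\qquad d:=\int_s^t w\,e^{i\theta}\,du
\end{equation}
from the length and the displacement, respectively. Moreover $|d|\le r\le t-s$, and if $r=0$ then $\theta$ is affine on $[s,t]$ with slope $\sigma$.
\end{lemma}
\begin{proof}
The old piece has length $t-s$ and displacement $\int_s^t e^{i\theta}du$. The new arc has length and displacement
\[
\sigma\,(\theta(t)-\theta(s))=\int_s^t\sigma\dot\theta\,du\,,\qquad
\sigma\int_{\theta(s)}^{\theta(t)}e^{i\psi}\,d\psi=\int_s^t\sigma\dot\theta\,e^{i\theta}\,du\,.
\]
Subtraction gives~\eqref{rd}. The remaining claims follow from $w\ge0$ and $r=t-s-|\theta(t)-\theta(s)|$.
\end{proof}

The third operation, {\em bending}, changes the displacement by any small vector. To first order, it costs only the component of that vector along a segment.

\begin{lemma}[Bending a Segment] \label{bend}
Suppose that a path contains a segment of length $\ell>0$ and heading $0$. Let $d\in\mathbb C$ satisfy $|d|\le\min\{\ell/2,\ \ell^2/24\}$. Then the segment can be replaced so as to add $d$ to the displacement and at most $\re d+3|d|^2/\ell$ to the length.
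\end{lemma}
\begin{proof}
Put $X:=\ell+\re d\ge\ell/2$ and $Y:=\im d$. Replace the segment by the graph of
\[
f(x):=Y\left(3(x/X)^2-2(x/X)^3\right),\qquad 0\le x\le X\,.
\]
The graph is horizontal at both ends and has displacement $\ell+d$. Its curvature is at most $|f''|\le 6|Y|/X^2\le1$. Since $|f'|\le 3|Y|/(2X)$, its length is at most
\[
\int_0^X\left(1+\tfrac12 f'(x)^2\right)dx\ \le\ X+\frac{9Y^2}{8X}\ \le\ \ell+\re d+\frac{3|d|^2}{\ell}\,. \qedhere
\]
\end{proof}

\section{Structure of the Interpolating Curves}
\label{structure}

In the next three lemmas the path has length $T>0$.

\begin{lemma}[Shortest Paths with a Segment] \label{withS}
A shortest path that contains a segment is of type $CSC$, $CS$, $SC$ or $S$.
\end{lemma}
\begin{proof}
Rotate the plane so that $\theta=0$ on the segment, let $\ell$ be the length of the segment, and put $Z:=\{u\in[0,T]:\theta(u)\in2\pi\mathbb Z\}$.

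Every time outside $Z$ has a neighbourhood $[s,t]$ in $[0,T]$ on which $\cos\theta\le1-c$ for some $c>0$. Such an interval does not meet the segment. Shrink it so that $t-s<\min\{\ell/2,\ \ell^2/24,\ c\ell/3\}$, and take the shortcut on $[s,t]$. By Lemma~\ref{shortcut}, $|d|\le r\le t-s$ and $\re d\le(1-c)\,r$. Now restore the displacement $d$ by Lemma~\ref{bend}. The resulting path has length at most
\[
T-r+(1-c)\,r+3r^2/\ell\ =\ T-r\,(c-3r/\ell)\,.
\]
As $c-3r/\ell>0$, minimality forces $r=0$. Thus $\theta$ is affine with slope $\pm1$ near every time outside $Z$, and each component of $[0,T]\setminus Z$ carries a single circular arc.

If a component had both endpoints in $Z$, its arc would be a full circle, which could be deleted. Hence $Z$ is an interval. By continuity $\theta=0$ on $Z$, and there is at most one arc on each side of it.
\end{proof}

\begin{lemma}[Shortest Paths without a Segment] \label{withoutS}
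A shortest path that contains no segment is of type $CCC$, $CC$ or $C$.
\end{lemma}
\begin{proof}
Choose one time at which $\theta$ attains its maximum and one at which it attains its minimum. They cut $[0,T]$ into at most three closed intervals. It suffices to show that $\theta$ is affine with slope $\pm1$ on each of them, and it is enough to check this on their subintervals $[s,t]$ with $0<t-s<\pi$.

Take the shortcut on such an $[s,t]$. The interval $\theta([s,t])$ has length less than $\pi$, so the sector $\{\rho\,e^{i\psi}:\rho\ge0,\ \psi\in\theta([s,t])\}$ is a closed convex cone. By~\eqref{rd} it contains $d$, that is,
\[
d=|d|\,e^{i\psi}\quad\mbox{for some }\psi\in\theta([s,t])\,.
\]
Neither of the two chosen times lies in $(s,t)$. So the heading of the new path still takes the values $\max\theta$ and $\min\theta$, and by continuity it takes the value $\psi$. Inserting a straight piece of length $|d|$ there restores the displacement and gives a path of length $T-r+|d|$. By minimality,
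\[
0\ \ge\ r-|d|\ =\ r-\re\left(e^{-i\psi}d\right)\ =\ \int_s^t w\,\bigl(1-\cos(\theta-\psi)\bigr)\,du\,.
\]
Since $w\ge0$ and $|\theta-\psi|<\pi$ on $[s,t]$, we conclude that $w=0$, or equivalently $\dot\theta=\sigma$, at almost every point of $[s,t]$ where $\theta\ne\psi$.

Finally, $\theta$ takes the value $\psi$ only once in $[s,t]$. Indeed, between two such times $\theta$ cannot be constant, because there is no segment. There would thus be an interval with $\theta=\psi$ at both ends and $\theta\ne\psi$ inside, which is impossible as $\dot\theta=\sigma$ almost everywhere on it. Therefore $\dot\theta=\sigma$ almost everywhere on $[s,t]$.
\end{proof}

\begin{remark}[Four Arcs]
It may help to see what Lemma~\ref{withoutS} does to the $CCCC$ paths that the maximum principle leaves as candidates. Their two inner arcs have equal length, so, after a reflection if necessary, the heading has the same local maximum $M$ at the first and third junctions. For small $\varepsilon>0$, delete the piece of length $2\varepsilon$ centred at the third junction. Its displacement is $4\sin(\varepsilon/2)\,e^{i(M-\varepsilon/2)}$, and the heading $M-\varepsilon/2$ is still available next to the first junction. Inserting a segment there saves $2\varepsilon-4\sin(\varepsilon/2)>0$.
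\end{remark}

\begin{lemma}[The Middle Arc] \label{middle}
In a shortest path of type $CCC$, the middle arc is longer than $\pi$.
\end{lemma}
\begin{proof}
Suppose that the middle arc has length $\beta\le\pi$. After a reflection and a rotation, the heading rises to $\beta/2$ on the first arc, falls to $-\beta/2$ on the second, and rises on the third. Take $\varepsilon>0$ smaller than $\beta/2$ and than the lengths of both outer arcs.

The two pieces of length $2\varepsilon$ centred at the junctions each have equal headings at their ends, so both can be deleted. Their displacements are $2\int_{\beta/2-\varepsilon}^{\beta/2}e^{i\psi}\,d\psi$ and its complex conjugate, with sum
\[
d=4\int_{\beta/2-\varepsilon}^{\beta/2}\cos\psi\,d\psi\,.
\]
The range of integration lies in $(0,\pi/2]$, so $0<d<4\varepsilon$. The midpoint of the middle arc survives the deletions and has heading $0$. Inserting a segment of length $d$ there restores the displacement and gives a path of length $T-4\varepsilon+d<T$, a contradiction.
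\end{proof}

We now return to an arbitrary bound $a>0$.

\begin{theorem}[Structure of Markov--Dubins Interpolating Curves] \label{main}
Let $z$ be any solution of Problem~{\em (P)}, and let $1\le k\le N$. Then the restriction of $z$ to $[t_{k-1},t_k]$ is of type $CSC$, $CS$, $SC$, $S$, $CCC$, $CC$ or $C$. If it is of type $CCC$, its middle arc is longer than $\pi/a$.
\end{theorem}
\begin{proof}
Dilate by the factor $a$, so that the curvature bound becomes $1$ and all lengths are multiplied by $a$. The restriction is a shortest path. For if it were not, we could substitute a shorter path from $p_{k-1}$ to $p_k$ with the same end velocities. The times $t_k,\ldots,t_N$ are free, so the new curve would be feasible for~(P) and shorter than $z$. Lemma~\ref{withS} now gives the first four types if the restriction contains a segment, and Lemma~\ref{withoutS} gives the last three if it does not. The bound on the middle arc is Lemma~\ref{middle}.
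\end{proof}

\section{Conclusion and Open Problems}
\label{conclusion}

We have proved the structure theorem for Markov--Dubins interpolating curves, and with it the classification of Dubins, by comparing a shortest curve with explicit competitors. The argument also explains the bound of three arcs: in the absence of a segment, the curvature can switch only at the two instants chosen to preserve the maximum and the minimum of the heading.

Theorem~\ref{main} describes every solution of Problem~(P), but does not determine the headings at the interior nodes. The stationarity results and the numerical method of~\cite{Kaya2018}, which bear on that question, are outside the scope of this paper.

Our operations rely on the freedom to translate a piece of a curve without changing its direction. This is lost on curved surfaces and restricted in the presence of obstacles. We do not know whether a comparably short argument exists in those settings.

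\end{document}
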